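# A short proof of the local linear convergence of the backward Stiefel logarithm algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mataigne, Zimmermann and Miolane extended the matrix-algebraic algorithm for the Riemannian logarithm on the Stiefel manifold to the family of $\beta$-metrics. Their main theorem gives an explicit linear rate for the backward iteration, provided that $\beta>\frac14$ and that the iterates stay in a ball whose radius $\delta$ satisfies five inequalities. Its proof rests on two coupled Baker–Campbell–Hausdorff series. We give a proof without series expansions, by applying three elementary rules of numerical analysis to one curve of orthogonal matrices. The iterates must still stay in the ball, but every $\beta>0$ is allowed, and the only condition on the radius is $r:=(1+|1-2\beta|)\delta\le1$. We obtain the rate $r^4/15$, which is at least fifteen times smaller than the known one, together with an explicit quadratic term.

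## 1. Introduction

Averaging and interpolating orthonormal frames require geodesics between prescribed points of the Stiefel manifold. In general, these must be computed iteratively. For the canonical metric [3], an iteration based on the matrix logarithm was found by Rentmeesters [6] and by Zimmermann [8], who proved its local linear convergence. Zimmermann and Hüper [9] improved the rate by solving a Sylvester equation at each step.

Mataigne, Zimmermann and Miolane [5] carried the method over to the one-parameter family of metrics of [4]. Their central result is the rate of the *backward iteration* [5, Thm. 4.3], and the only proof that we know of is the original one. It expands two matrix logarithms in Baker–Campbell–Hausdorff (BCH) series and controls the tails through bounds on sums of Goldberg coefficients. Because the iteration is implicit, the tails depend on the increments that they are meant to bound. They have to be eliminated from a system of inequalities, which produces several auxiliary constants and admissibility conditions.

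**Original contribution.** We prove a stronger form of [5, Thm. 4.3] from first principles. For consecutive iterates $X,X'$, we study the curve $Z(s)=e^{-sX}e^{sX'}$. Its derivatives are easy to bound, and *both of its endpoints are block diagonal*. Its off-diagonal blocks are therefore small on all of $[0,1]$, and one integration controls the implicit part of the step. The corrected trapezoidal rule then gives the rate. No BCH series, Goldberg coefficient or lemma of [5] is needed.

The result, Theorem 4.2, holds for all $\beta>0$ whenever two consecutive iterates lie in a ball of radius $\delta\le1/(1+|1-2\beta|)$. If all iterates lie in this ball, the same estimates imply convergence (Corollary 4.3). As in [5, Thm. 4.3], the existence of the backward iterates and the bound on their norms are hypotheses. We do not treat the forward variants of the algorithm.

From [5] we keep the relation between consecutive iterates, and the plan of examining its top-left block before its bottom-right block. The bound on the Sylvester solution is due to [9]. Differentiating $e^{-sX}e^{sX'}$ is the classical device behind Duhamel's formula, which is combined with quadrature in the analysis of splitting methods, see, e.g., [2]. Integral remainders are used in [1] to bound BCH truncation errors for skew-Hermitian matrices.

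**Organization.** Section 2 fixes the geometric setting. Section 3 states the algorithm and the theorem of [5]. Section 4 contains the new proof. The three classical rules that it uses are collected in Appendix A.

**Notations.** We write $\|\cdot\|$ for the spectral norm, $\mathrm{Skew}(m)$ for the real skew-symmetric $m\times m$ matrices and $\log$ for the principal matrix logarithm. The matrix $I_{2p\times p}$ consists of the first $p$ columns of $I_{2p}$, and $G_{ij}$ denotes a $p\times p$ block of $G\in\mathbb R^{2p\times2p}$. We use freely that $\|G_{ij}\|\le\|G\|$, that the exponential of a skew-symmetric matrix is orthogonal, and that orthogonal factors preserve the norm.

## 2. Background on the Stiefel manifold

Let $n\ge2p$ and $\mathrm{St}(n,p):=\{U\in\mathbb R^{n\times p}\mid U^TU=I_p\}$. A tangent vector at $U$ has the form $\Delta=UA+QB$, where $A\in\mathrm{Skew}(p)$, $B\in\mathbb R^{p\times p}$, $Q\in\mathrm{St}(n,p)$ and $Q^TU=0$. For $\beta>0$, its squared length in the $\beta$-metric is $\beta\operatorname{Tr}A^TA+\operatorname{Tr}B^TB$. With $\tau:=1-2\beta$, the Riemannian exponential is [9]

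$$
\mathrm{Exp}_{\beta,U}(\Delta)=\begin{bmatrix}U&Q\end{bmatrix}\exp\left(\begin{bmatrix}2\beta A&-B^T\\B&0\end{bmatrix}\right)I_{2p\times p}\,e^{\tau A}. \tag{2.1}
$$

Given $U$ and $\widetilde U$, the geodesic endpoint problem asks for $\Delta$ with $\mathrm{Exp}_{\beta,U}(\Delta)=\widetilde U$.

## 3. State of the art

The method of [5] replaces the zero block in (2.1) by a skew-symmetric residual $C_k$, which it drives to zero. Write

$$
L_k:=\begin{bmatrix}A_k&-B_k^T\\B_k&C_k\end{bmatrix},\qquad X_k:=\begin{bmatrix}2\beta A_k&-B_k^T\\B_k&C_k\end{bmatrix}.
$$

**Algorithm 3.1** (backward iteration: [5, Alg. 4.1] with $\widehat A_k=A_k$, stopping test omitted). Choose $Q\in\mathrm{St}(n,p)$ and $V_0\in\mathrm{SO}(2p)$ with $Q^TU=0$ and $[U\ Q]V_0I_{2p\times p}=\widetilde U$. For $k=0,1,\dots$:

1. Find $L_k\in\mathrm{Skew}(2p)$ such that $X_k=\log\big(V_k\operatorname{diag}(e^{-\tau A_k},I_p)\big)$.
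2. Solve $S_k\Gamma_k+\Gamma_kS_k=C_k$ for $\Gamma_k$, where $S_k:=\frac1{12}B_kB_k^T-\frac12I_p$.
3. Set $V_{k+1}:=V_k\operatorname{diag}(I_p,e^{\Gamma_k})$.

The known rate is expressed through the constants

$$
\begin{aligned}
\eta&:=|\tau|\left(1+\delta|\tau|+\tfrac23\delta^2|\tau|^2-\delta^2|\tau|^2\log(1-2\delta|\tau|)\right),\\
\xi&:=2\beta-\eta\left(1+2\beta\delta+\frac{4\beta^2}{3}\delta^2+\frac{\delta^2}{6}+\frac{\delta^3}{6-\delta^2}\right),\\
\alpha&:=\frac{\delta^4(1+|\tau|)^4}{1-\delta(1+|\tau|)},\qquad
\kappa:=\max\left(\frac6{6-\delta^2},\frac{\eta\delta^2}{\xi(6-\delta^2)}\right),\\
\rho&:=\frac{\eta\delta^4}{6\xi(6-\delta^2)}+\left(1+\frac\eta\xi\right)\frac{\kappa\alpha}{1-\eta\alpha/\xi}.
\end{aligned}
$$

**Theorem 3.2** ([5, Thm. 4.3 and Cond. 4.4]). *Run Algorithm 3.1 with $\beta>\frac14$ and $U\ne\widetilde U$. Suppose that $\|L_j\|<\delta$ for all $j$, where*

$$
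\delta(1+|\tau|)<1,\qquad 2\delta|\tau|<1,\qquad \xi>0,\qquad \eta\alpha/\xi<1,\qquad\rho<1. \tag{3.1}
$$

*Suppose also that $Y_k:=\operatorname{diag}\big(\log(e^{\tau A_k}e^{-\tau A_{k+1}}),\Gamma_k\big)$ satisfies $\|Y_k\|\le\|X_k\|$. Then*

$$
\|C_{k+1}\|\le\rho\|C_k\|+\mathcal O(\|C_k\|^2).
$$

For $\beta=\frac12$, this is the rate of [9, Prop. 7]. The constants above will only reappear in Section 4.4, where we compare the rates.

## 4. The analysis of Algorithm 3.1

### 4.1. The fundamental equation

Line 1 gives $V_k=e^{X_k}\operatorname{diag}(e^{\tau A_k},I_p)$. Substituting this on both sides of line 3, we get

$$
e^{-X_k}e^{X_{k+1}}=\operatorname{diag}\big(e^{\tau A_k}e^{-\tau A_{k+1}},\,e^{\Gamma_k}\big). \tag{4.1}
$$

This is [5, Eq. (4.3)] before logarithms are taken. We work with it in this form.

### 4.2. Quadrature formulas for $X_{k+1}-X_k$

**Lemma 4.1.** *Let $X,X'\in\mathrm{Skew}(m)$ have norm at most $r$. Define*

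$$
h:=\|X'-X\|,\qquad Z(s):=e^{-sX}e^{sX'},\qquad E:=Z(1)-I,\qquad\mathcal D(G):=GX'-XG.
$$

*Then $\dot Z=\mathcal D(Z)$, and*

$$
\left(1-\tfrac{r^2}6\right)h\le\|E\|\le h, \tag{4.2}
$$

$$
\|Z(s)-I-sE\|\le s(1-s)\,rh\qquad(0\le s\le1), \tag{4.3}
$$

$$
X'-X=E-\tfrac12\mathcal D(E)+\tfrac1{12}\mathcal D^2(E)+R\quad\text{with}\quad\|R\|\le\tfrac{r^4}{45}h. \tag{4.4}
$$

*Proof.* We have $\dot Z(s)=\mathcal D(Z(s))=e^{-sX}(X'-X)e^{sX'}$. Hence $\|\dot Z(s)\|=h$, and $\|E\|\le h$. Since $Z^{(j+1)}=\mathcal D(Z^{(j)})$ and $\|\mathcal D(G)\|\le2r\|G\|$, we also have

$$
\|Z^{(j)}(s)\|\le(2r)^{j-1}h\qquad(j\ge1).
$$

The midpoint rule (A.1) gives $\|E-\dot Z(\frac12)\|\le r^2h/6$, which completes (4.2). The error bound (A.2) for linear interpolation gives (4.3). Finally,

$$
\dot Z(0)=X'-X,\qquad\dot Z(1)=X'-X+\mathcal D(E),\qquad\ddot Z(1)-\ddot Z(0)=\mathcal D^2(E),
$$

so the corrected trapezoidal rule (A.3) gives (4.4), with $\|R\|\le(2r)^4h/720$. ∎

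Two-sided bounds like (4.2), with other constants, appear in [7, Lem. 4]. Formula (4.4) is a two-point version of the classical expansion of the inverse differential of $\exp$.

### 4.3. Linear convergence of the backward iteration

**Theorem 4.2.** *Let $\beta,\delta>0$ satisfy $r:=(1+|\tau|)\delta\le1$. If two consecutive iterates of Algorithm 3.1 satisfy $\|L_k\|,\|L_{k+1}\|\le\delta$, then*

$$
\|C_{k+1}\|\le\frac{r^4}{15}\|C_k\|+4\|C_k\|^2. \tag{4.5}
$$

*Proof.* We drop the index $k$, mark the index $k+1$ by a prime, and set $c:=\|C\|$. All blocks of $L$ and $L'$ have norm at most $\delta\le1$. From $X=L-\tau\operatorname{diag}(A,0)$ we get $\|X\|\le r$, and likewise $\|X'\|\le r$. Take $h,Z,E,\mathcal D,R$ as in Lemma 4.1. By (4.1),

$$
E=\operatorname{diag}(E_1,E_2),\qquad E_1=e^{\tau A}e^{-\tau A'}-I,\qquad E_2=e^\Gamma-I.
$$

*Step 1: the top-left block.* Since $I+sE$ is block diagonal, (4.3) gives

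$$
\|Z_{12}(s)\|,\ \|Z_{21}(s)\|\le s(1-s)\,rh. \tag{4.6}
$$

The top-left block of $\dot Z=ZX'-XZ$ can be written as

$$
\frac{d}{ds}\left(e^{2\beta sA}Z_{11}e^{-2\beta sA'}\right)=e^{2\beta sA}\left(Z_{12}B'+B^TZ_{21}\right)e^{-2\beta sA'}.
$$

The matrix being differentiated equals $I$ at $s=0$. It equals $e^Ae^{-A'}$ at $s=1$, because $2\beta+\tau=1$. Integrating and using (4.6), we obtain

$$
\|e^Ae^{-A'}-I\|\le2\delta rh\int_0^1s(1-s)\,ds=\tfrac13\delta rh.
$$

Now apply the upper bound in (4.2) to the pair $(-\tau A,-\tau A')$, and the lower bound to the pair $(-A,-A')$:

$$
\|E_1\|\le|\tau|\,\|A'-A\|\le\tfrac65|\tau|\,\|e^Ae^{-A'}-I\|\le\tfrac25|\tau|\delta r\,h. \tag{4.7}
$$

*Step 2: the size of the step.* The linear map $\mathcal S(G):=G-\frac1{12}(BB^TG+GBB^T)$ satisfies

$$
\tfrac56\|G\|\le\|\mathcal S(G)\|\le\tfrac76\|G\|
$$

and commutes with transposition. Line 2 of the algorithm reads $\mathcal S(\Gamma)=-C$. Thus $\Gamma$ is unique and skew-symmetric, with $\|\Gamma\|\le\frac65c$. Taylor's formula for $s\mapsto e^{s\Gamma}$ gives

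$$
\|E_2\|\le\|\Gamma\|\le\tfrac65c,\qquad\|E_2-\Gamma\|\le\tfrac12\|\Gamma\|^2\le\tfrac{18}{25}c^2. \tag{4.8}
$$

By (4.2), $\frac56h\le\max(\|E_1\|,\|E_2\|)$, whereas $\|E_1\|\le\frac25h$ by (4.7). Therefore $\frac56h\le\|E_2\|$, and

$$
h\le\tfrac{36}{25}c\le\tfrac32c. \tag{4.9}
$$

*Step 3: the bottom-right block.* Put $W:=CE_2-E_2C'$. Then $\mathcal D(E)_{22}=-W$, and $\mathcal D^2(E)=X^2E-2XEX'+EX'^2$ has the block

$$
\mathcal D^2(E)_{22}=CW-WC'-BB^TE_2-E_2B'B'^T+2BE_1B'^T.
$$

Insert these expressions and $C=-\mathcal S(\Gamma)$ into the bottom-right block of (4.4). This yields the exact identity

$$
\begin{aligned}
C'={}&\tfrac16BE_1B'^T+R_{22}\\
&+\mathcal S(E_2-\Gamma)+\tfrac1{12}E_2\left(BB^T-B'B'^T\right)+\left(\tfrac12W+\tfrac1{12}(CW-WC')\right).
\end{aligned} \tag{4.10}
$$

Note that $3|\tau|\delta^3\le r^3$. By (4.7), (4.4) and (4.9), the two terms on the first line have total norm at most

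$$
\left(\frac{|\tau|\delta^3r}{15}+\frac{r^4}{45}\right)h\le\frac{2r^4}{45}\,h\le\frac{r^4}{15}\,c.
$$

The terms on the second line are quadratic in $c$. Indeed, (4.8) and (4.9) give

$$
\|BB^T-B'B'^T\|\le2h\le3c,\qquad\|C'\|\le c+h\le\tfrac52c,\qquad\|W\|\le\tfrac{21}5c^2.
$$

Since $\|C\|,\|C'\|\le1$, the second line has norm at most

$$
\left(\tfrac76\cdot\tfrac{18}{25}+\tfrac1{12}\cdot\tfrac65\cdot3+\tfrac23\cdot\tfrac{21}5\right)c^2=3.94\,c^2.
$$

Adding the two bounds proves (4.5). ∎

### 4.4. Consequences

*Proof of Theorem 3.2.* The first inequality in (3.1) says that $r<1$, so (4.5) holds for every $k$. Under (3.1), we have $\eta\ge0$, $\xi>0$, $\kappa\ge1$ and $0<1-\eta\alpha/\xi\le1$. Hence

$$
\rho\ge\alpha=\frac{r^4}{1-r}\ge r^4,
$$

and so $\|C_{k+1}\|\le\frac{\rho}{15}\|C_k\|+4\|C_k\|^2$. ∎

The hypotheses $\beta>\frac14$, $U\ne\widetilde U$ and $\|Y_k\|\le\|X_k\|$ were not used.

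The remaining statement goes beyond Theorem 3.2. An estimate with a quadratic term forces a decrease only once $C_k$ is small. Repeating Step 1 on the other diagonal block gives a decrease at every step.

**Corollary 4.3.** *Let $\beta,\delta>0$ satisfy $r:=(1+|\tau|)\delta\le1$. Suppose that the iterates of Algorithm 3.1 exist and satisfy $\|L_k\|\le\delta$ for all $k$. Then $\|C_{k+1}\|\le\frac{21}{25}\delta r\|C_k\|$ for all $k$, and $UA_k+QB_k$ converges to a tangent vector $\Delta$ with $\mathrm{Exp}_{\beta,U}(\Delta)=\widetilde U$.*

*Proof.* In the notation of the proof of Theorem 4.2,

$$
\frac d{ds}\left(e^{sC}Z_{22}e^{-sC'}\right)=-e^{sC}\left(Z_{21}B'^T+BZ_{12}\right)e^{-sC'}.
$$

By (4.6) and (4.9), integration gives $\|e^Ce^\Gamma-e^{C'}\|\le\frac13\delta rh\le\frac12\delta rc$. From (4.2) for the pair $(-C,\Gamma)$ and from $\mathcal S(\Gamma)=-C$, we get

$$
\|e^Ce^\Gamma-I\|\le\|C+\Gamma\|\le\tfrac16\delta^2\|\Gamma\|\le\tfrac15\delta rc.
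$$

Hence (4.2) for the pair $(0,C')$ yields $\|C'\|\le\frac65\|e^{C'}-I\|\le\frac{21}{25}\delta rc$.

As $\delta r\le1$, the residuals tend to zero geometrically. By (4.9), $\sum_k\|X_{k+1}-X_k\|<\infty$, so $A_k$ and $B_k$ converge. Line 3 preserves the first $p$ columns of $V_k$, so $[U\ Q]e^{X_k}I_{2p\times p}e^{\tau A_k}=\widetilde U$ for all $k$. Passing to the limit and comparing with (2.1) gives the last claim. ∎

## 5. Conclusion

The rate of the backward iteration follows from elementary estimates on a curve whose endpoints are block diagonal. For iterates with $\|L_k\|\le\delta\le1/(1+|1-2\beta|)$, this argument recovers [5, Thm. 4.3] with a smaller rate, extends it to every $\beta>0$, and proves convergence. We have not addressed which conditions on $U$ and $\widetilde U$ alone keep the iterates in this ball, nor whether the limiting geodesic is minimal.

## Appendix A. Intermediate results for Section 4.2

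The following are the textbook error bounds for the midpoint rule, linear interpolation and the corrected trapezoidal rule. Their proofs are the same for matrices as for scalars.

**Lemma A.1.** *Let $f:[0,1]\to\mathbb R^{m\times m}$ be smooth and $\mu_j:=\max_t\|f^{(j)}(t)\|$. Then, for $0\le s\le1$,*

$$
\left\|f(1)-f(0)-\dot f(\tfrac12)\right\|\le\frac{\mu_3}{24}, \tag{A.1}
$$

$$
\left\|f(s)-(1-s)f(0)-sf(1)\right\|\le\frac{s(1-s)}2\,\mu_2, \tag{A.2}
$$

$$
\left\|f(1)-f(0)-\tfrac12\big(\dot f(0)+\dot f(1)\big)+\tfrac1{12}\big(\ddot f(1)-\ddot f(0)\big)\right\|\le\frac{\mu_5}{720}. \tag{A.3}
$$

*Proof.* By integration by parts, the three matrices inside the norms equal, in order,

$$
\frac12\int_0^1\min(t,1-t)^2f^{(3)}(t)\,dt,\qquad-\int_0^1\big(\min(s,t)-st\big)\ddot f(t)\,dt,\qquad\frac1{24}\int_0^1t^2(1-t)^2f^{(5)}(t)\,dt.
$$

The absolute values of the scalar weights integrate to $\frac1{24}$, $\frac{s(1-s)}2$ and $\frac1{720}$. ∎
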